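# A PERFECT GRAPH THEOREM FOR MULTICUTS IN TREES AND BLOCK GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a connected block graph $G$ on $n$ nodes and a family of induced paths with at least two nodes each, we consider the polytope of all node sets that contain none of these paths. This setting covers node and edge multicuts in trees, stable sets in arbitrary graphs, and the projected 2-star coloring polytope of a tree. We construct a graph with fewer than $3n$ nodes whose stable set polytope determines our polytope through an explicit projective map. The main result is that tree inequalities and trivial bounds give a complete linear description if and only if this graph is perfect, and that the description is then totally dual integral. Consequently, these instances can be recognized, and solved for arbitrary weights, in polynomial time. As an application, we describe the polytope of 2-star colorable node sets of a tree, also if the star condition is imposed only on prescribed edges.

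## 1. Introduction

A node set of a tree can be star colored with two colors if and only if it contains no path on four nodes. Hojny and Pfetsch [16] study the convex hull of these sets as a projection of their star coloring polytope. For path graphs, they prove that the 4-path inequalities and the trivial bounds form a totally dual integral (TDI) system. For trees, they observe that this description is incomplete, since the inequality
$$y_1+y_2+y_3+y_4+y_5+2y_6\le 5 \tag{1}$$
appears as a facet. Their other complete descriptions are of a different kind: they consist of clique inequalities and hold for certain perfect graphs.

In this article, we show that inequality (1) also comes from a clique, and that perfection is exactly what governs such descriptions. We allow an *arbitrary* family of forbidden induced paths in a block graph. Complements of feasible sets are then multicuts, so the problem contains the weighted node and edge multicut problems in trees.

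Two nodes are in *conflict* if the induced path between them contains a forbidden path. Every set of pairwise conflicting nodes yields a *tree inequality*. Path inequalities, clique inequalities, and (1) are special cases. The tree inequalities can be insufficient even if the conflict graph $H$ is perfect. We therefore extend $H$ to a graph $H^+$, adding one node for each component of $G-v$, for every node $v$.

Our main result, Theorem 5, states that for connected block graphs three properties are equivalent: the tree inequalities and the bounds describe the polytope, this system is TDI, and $H^+$ is perfect. If $G$ is complete, this is the polyhedral characterization of perfect graphs by Chvátal [6], Fulkerson [10], and Lovász [17], which our proof uses. In general, it provides a min-max theorem for multicuts, together with a polynomial time test that identifies all instances for which this theorem holds for every cost vector. For the remaining instances on block graphs, we show that the missing inequalities can all be read off the stable set polytope of $H^+$.

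Multicut in trees is NP-hard even for stars, see Garg et al. [12]. Galby et al. [11] give parameterized algorithms for the weighted problem. Tree inequalities are known from the multiway cut problem, in which all terminals have to be separated from each other; see Chopra and Rao [3] for edges and Cornaz et al. [7] for nodes. Chimani et al. [2] derive several classes of facets for general edge multicuts on stars and trees; they use the name "tree inequalities" for a different class.

The closest exact characterizations that we know concern path inequalities alone. Apollonio [1] determines when they suffice for edge sets of paths in a tree, and shows that they are then TDI. Naves and Jost [19] characterize total dual integrality of the path formulation for node multiway cuts by the bipartiteness of an auxiliary graph. Dupont-Bouillard et al. [8] encode co-2-plexes, that is, node sets without a 3-path, as stable sets of an auxiliary graph and study its perfection. In our construction, one solution corresponds to a whole family of stable sets. The use of dynamic programming values as dual variables in Lemma 10 is a standard device, see Martin et al. [18].

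Section 2 fixes the notation. In Section 3 we introduce the tree inequalities and the graph $H^+$, and we state the main theorem. Section 4 develops the stable set model, and Section 5 contains the proof of the main theorem. Section 6 derives the min-max theorem, the algorithms, and the application to star colorings. We close with open questions in Section 7.

## 2. Notation, basic definitions and complexity

We write $\chi^W$ for the incidence vector of a set $W$, and $\xi(W)$ for the sum of the entries of a vector $\xi$ over $W$. Cliques are nonempty. The stable set polytope of a graph $F$ is denoted by $\operatorname{STAB}(F)$.

Throughout, $G=(V,E)$ is a connected *block graph* with $n\ge2$ nodes, i.e., every block of $G$ is a clique. Any two nodes $u,v$ are joined by a unique induced path $P(u,v)$, which we identify with its node set. Its inner nodes are exactly the nodes that separate $u$ from $v$. Hence, every connected set containing $u$ and $v$ contains $P(u,v)$.

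**Definition 1.** Let $\mathcal P$ be a family of induced paths of $G$, each with at least two nodes. A set $S\subseteq V$ is *feasible* if it contains no member of $\mathcal P$. We define
$$\mathrm R(G,\mathcal P):=\operatorname{conv}\{\chi^S: S\subseteq V\text{ is feasible}\}.$$
The complement of a feasible set is called a *multicut*.

**Related problems.** Linear optimization over $\mathrm R(G,\mathcal P)$ contains the following problems.

- If $G$ is complete, then $\mathcal P$ is the edge set of an arbitrary graph on $V$, and we obtain the *stable set problem*. In particular, the problem is NP-hard.
- If $G$ is a tree, we obtain the *node multicut problem* for the pairs of end nodes of the paths in $\mathcal P$. Terminals may be deleted.
- If $G$ is the line graph of a tree $T$, we obtain the *edge multicut problem* in $T$ with nonadjacent terminal pairs. An edge joining a terminal pair belongs to every multicut and can be removed beforehand.
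- If $G$ is a tree and $\mathcal P$ consists of all 4-paths, we obtain the *maximum 2-star colorable subgraph problem*, and $\mathrm R(G,\mathcal P)$ is the polytope $\mathrm R(G)$ of [16].

We use the following classical results.

**Theorem 2** ([5, 6, 10, 17]). *For a graph $F$, the following are equivalent.*

1. *$F$ is perfect.*
2. *The complement of $F$ is perfect.*
3. *$\operatorname{STAB}(F)$ is described by nonnegativity and clique inequalities.*
4. *For every $\omega\in\mathbb Z_{\ge0}^{V(F)}$, if $\alpha$ is the maximum weight of a stable set, there are $\alpha$ cliques (repetitions allowed) that cover each node $p$ at least $\omega(p)$ times.*
5. *$F$ contains no odd hole and no odd antihole, i.e., no induced odd cycle of length at least five and no induced complement of one.*

Moreover, perfect graphs can be recognized in polynomial time [4], and a maximum weight clique of a perfect graph can be found in polynomial time [15].

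## 3. Tree inequalities and the branch extension

The *conflict graph* $H$ has node set $V$. Distinct nodes $u,v$ are adjacent in $H$ if $P(u,v)$ contains a member of $\mathcal P$.

A *branch at $v$* is the node set of a component of $G-v$. A branch determines $v$, since $v$ is its only neighbor outside the branch. We write $\mathcal B_v$ for the set of branches at $v$, and $\mathcal B$ for the set of all branches. We will often use that a connected set avoiding $v$ lies in a single branch at $v$. The next statements are immediate from the definitions.

**Observation 3.**

1. Every stable set of $H$ is feasible, and every connected feasible set is stable in $H$.
2. Let $A\in\mathcal B_v$ and $u\in A$. If $u$ is adjacent to $v$ in $H$, then $u$ is adjacent in $H$ to every node of $V\setminus A$.

For a clique $K$ of $H$ and $v\in V$, define
$$a_K(v):=|\{B\in\mathcal B_v: B\cap K\ne\emptyset\}|+|K\cap\{v\}|-1\ \ge 0.$$
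The *tree inequality* of $K$ is
$$\ell_K(y):=\sum_{v\in V}a_K(v)(1-y_v)-(|K|-1)\ \ge\ 0. \tag{2}$$
It expresses that $K$ has to be split into $|K|$ parts, and that deleting $v$ creates at most $a_K(v)$ additional parts. Validity will follow from Lemma 9.

Note that $\ell_{\{v\}}$ is identically zero. For $K=\{u,v\}$, we have $a_K=\chi^{P(u,v)}$, so (2) is the *path inequality* $y(P(u,v))\le|P(u,v)|-1$. If $G$ is complete, (2) is the clique inequality $y(K)\le1$.

**Definition 4.** Put $U(v):=\{v\}$ for $v\in V$ and $U(B):=V\setminus B$ for $B\in\mathcal B$. The *branch extension* $H^+$ is the graph on the disjoint union of $V$ and $\mathcal B$ in which distinct nodes $p,q$ are adjacent if $U(p)\cap U(q)\neq\emptyset$ or if $\{p,q\}$ is an edge of $H$.

Thus, $H$ is an induced subgraph of $H^+$. A branch is adjacent to the nodes outside it, and two branches are adjacent unless their union is $V$.

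Let $\mathcal T$ be the tree whose nodes are the nodes and the blocks of $G$, where each node is joined to the blocks containing it. The edges of $\mathcal T$ at $v$ correspond to the branches at $v$. Since $G$ has at most $n-1$ blocks, $H^+$ has at most $3n-2$ nodes.

**Theorem 5.** *Let $G$ be a connected block graph, and let $\mathcal P$ be a family of induced paths of $G$ with at least two nodes each. Consider the system*
$$\ell_K(y)\ge0\quad\text{for all cliques }K\text{ of }H,\qquad 0\le y_v\le1\quad\text{for all }v\in V. \tag{3}$$
*The following are equivalent.*

- *(a) System (3) is a complete linear description of $\mathrm R(G,\mathcal P)$.*
- *(b) System (3) is totally dual integral.*
- *(c) The branch extension $H^+$ is perfect.*

**Remark 6.** Suppose that some $v\in K$ separates two other members of $K$. Then
$$\ell_K=\sum_{A\in\mathcal B_v}\ell_{(K\cap A)\cup\{v\}}.$$
Indeed, the constants and the coefficients at $v$ agree. At a node $u\in A$, only the summand for $A$ can have a nonzero coefficient, and $(K\cap A)\cup\{v\}$ meets the same branches at $u$ as $K$. Hence, Theorem 5 remains true if we keep only cliques in which no member separates two others.

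For node multicuts in a tree, such a clique with $|K|\ge 2$ is the leaf set of a subtree $W$, and (2) reads
$$\sum_{v\in V(W)}\max\{\deg_W(v)-1,\,1\}\,(1-y_v)\ \ge\ |K|-1. \tag{4}$$
For edge multicuts in a tree, it is the set of pendant edges of a subtree $W$ whose leaves are pairwise separated by every multicut. Then (2) says that a multicut contains at least $|K|-1$ edges of $W$.

## 4. A stable set model

In this section, we relate $\mathrm R(G,\mathcal P)$ to $\operatorname{STAB}(H^+)$ without assuming perfection. We begin with the relative position of two branches. Observe that $U(B)$ is connected in $G$ for every branch $B$.

**Lemma 7.** *Let $B\in\mathcal B_v$ and $B'\in\mathcal B_{v'}$ with $U(B)\cap U(B')\ne\emptyset$.*

1. *If $v\notin U(B')$, then $U(B')\subseteq U(B)\setminus\{v\}$.*
2. *If $B\cap B'\ne\emptyset$, then one of the sets $U(B)$ and $U(B')$ contains the other.*

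*Proof.* In the first case, the connected set $U(B')$ lies in one branch at $v$. This branch is not $B$, because $U(B')$ meets $U(B)$.

For the second statement, by the first one we may assume $v\notin B'$ and $v'\notin B$. Then $B'$ lies in one branch at $v$, which must be $B$. By symmetry, $B=B'$. □

For a clique $K$ of $H$, let
$$Q_K:=K\cup\{B\in\mathcal B:K\subseteq U(B)\}.$$
This is a clique of $H^+$. We abbreviate $Q_v:=Q_{\{v\}}$, which is the set of all nodes $p$ of $H^+$ with $v\in U(p)$.

**Lemma 8.** *Every clique $Q$ of $H^+$ is contained in $Q_K$ for some clique $K$ of $H$.*

*Proof.* If $K:=Q\cap V$ is nonempty, then $Q\subseteq Q_K$. Otherwise, choose $B\in Q$ with $U(B)$ inclusion-wise minimal, say $B\in\mathcal B_v$. By Lemma 7(1), $v\in U(B')$ for all $B'\in Q$. Hence, $Q\subseteq Q_v$. □

For $y\in\mathbb R^V$, define $x(y)\in\mathbb R^{V\cup\mathcal B}$ and $\nu(y)\in\mathbb R$ by
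$$x(y)_v:=y_v,\qquad x(y)_B:=1-y_v\quad(B\in\mathcal B_v),\qquad \nu(y):=1+\sum_{v\in V}(|\mathcal B_v|-1)(1-y_v).$$
To $\omega\in\mathbb R^{V\cup\mathcal B}$ and $\theta\in\mathbb R$ we assign the affine function
$$\begin{aligned}L(\omega,\theta)(y)&:=\theta\,\nu(y)-\langle\omega,x(y)\rangle\\&\ =\theta-\omega(V)+\sum_{v\in V}\big[\omega(v)+\theta(|\mathcal B_v|-1)-\omega(\mathcal B_v)\big](1-y_v).\end{aligned} \tag{5}$$
The map $L$ is linear in $(\omega,\theta)$, and substituting into (5) gives
$$L(\chi^{Q_K},1)=\ell_K,\qquad L(\chi^{Q_v},1)=0,\qquad L(\sigma,0)(y)=-\sum_{v\in V}\big[\sigma(v)y_v+\sigma(\mathcal B_v)(1-y_v)\big]. \tag{6}$$

If $I$ is stable in $H^+$, the sets $U(p)$, $p\in I$, are pairwise disjoint. We call a stable set $I$ a *cell* if these sets partition $V$. Equivalently, $|I\cap Q_v|=1$ for every $v\in V$.

**Lemma 9.** *Let $S$ be feasible. Then $x(\chi^S)$ is the sum of the incidence vectors of $\nu(\chi^S)$ cells. In particular, if $\omega(I)\le\theta$ for all cells $I$, then $L(\omega,\theta)\ge0$ on $\mathrm R(G,\mathcal P)$.*

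*Proof.* Let $Z:=V\setminus S$. No two nodes of $Z$ are adjacent in $\mathcal T$, and $v$ has degree $|\mathcal B_v|$ in $\mathcal T$. Thus, the forest $\mathcal T-Z$ has $\nu(\chi^S)$ components.

For a component $C$, let $I_C$ consist of the nodes of $G$ in $C$ and of the branches that correspond to the edges of $\mathcal T$ between $C$ and $Z$. For such a branch $B$, the set $U(B)$ consists of the nodes of $G$ on the side of this edge that does not contain $C$. Therefore, the sets $U(p)$, $p\in I_C$, partition $V$. The set $I_C\cap V$ is empty or a connected subset of $S$, so it is stable in $H$ by Observation 3. Hence, $I_C$ is a cell.

Each node of $S$ and each branch at a node of $Z$ belongs to exactly one set $I_C$, and these sets have no other members. This proves the first claim. The second follows from $L(\omega,\theta)(\chi^S)=\sum_C(\theta-\omega(I_C))$. □

Together with (6), Lemma 9 shows that tree inequalities are valid. We now prove that every supporting inequality with integral coefficients arises from $H^+$ in this way.

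**Lemma 10.** *Let $w\in\mathbb Z^V$, and let $\beta$ be the maximum weight of a feasible set. There are $\omega\in\mathbb Z_{\ge0}^{V\cup\mathcal B}$ and $\theta\in\mathbb Z_{\ge0}$ such that $\omega(I)\le\theta$ for all stable sets $I$ of $H^+$ and*
$$L(\omega,\theta)(y)=\beta-\langle w,y\rangle\qquad\text{for all }y\in\mathbb R^V.$$

*Proof.* For $W\subseteq V$, let $\varphi(W)$ be the maximum weight of a feasible subset of $W$. Fix a root $r\in V$. Put $\omega_0(r):=w_r-\beta$ and $\omega_0(v):=w_v$ for $v\neq r$. For $B\in\mathcal B_v$, put
$$\omega_0(B):=\begin{cases}\varphi(U(B)\setminus\{v\}),&\text{if }r\in B,\\-\varphi(B),&\text{if }r\notin B.\end{cases}$$

We claim that $\omega_0(I)\le0$ for every cell $I$. Exactly one $p\in I$ satisfies $r\in U(p)$, and all branches in $I\setminus\{p\}$ contain $r$. For each of these branches $B$, say at $v$, choose a feasible subset of $U(B)\setminus\{v\}$ of maximum weight. Let $S$ be the union of these subsets and $I\cap V$.

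The set $U(B)\setminus\{v\}$ has no outside neighbor in $G$ other than $v$, and $v\notin S$. Moreover, $I\cap V$ is feasible by Observation 3. Thus, $S$ is feasible. If $p=r$, then $\omega_0(I)=w(S)-\beta\le0$. Otherwise, $p$ is a branch $B$, we have $S\subseteq B$, and $\omega_0(I)=w(S)-\varphi(B)\le0$. This proves the claim.

Since $\varphi$ is additive over distinct branches at a node, $\omega_0(\mathcal B_v)=0$ for $v\ne r$, and $\omega_0(\mathcal B_r)=-\varphi(V\setminus\{r\})\geq-\beta$. Decrease the weight of one branch at $r$ to obtain a vector $\omega_1\le\omega_0$ with $\omega_1(\mathcal B_r)=-\beta$. By (6),
$$L(\omega_1,0)(y)=-\langle w,y\rangle+\beta y_r+\beta(1-y_r)=\beta-\langle w,y\rangle.$$

Finally, let $m:=\sum_p|\omega_1(p)|$, and define
$$\omega:=\omega_1+m\sum_{v\in V}\chi^{Q_v},\qquad\theta:=mn.$$
Then $\omega\ge0$, and $L(\omega,\theta)=L(\omega_1,0)$ by (6). A cell $I$ has weight $\omega_1(I)+mn\le\theta$. Any other stable set misses some $Q_v$, so its weight is at most $m+m(n-1)=\theta$. □

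**Theorem 11.** *For every connected block graph $G$ and every family $\mathcal P$ as in Definition 1,*
$$\mathrm R(G,\mathcal P)=\big\{y\in[0,1]^V:\ x(y)/\nu(y)\in\operatorname{STAB}(H^+)\big\}.$$

*Proof.* Note that $\nu\ge1$ on $[0,1]^V$. Since $x$ and $\nu$ are affine, Lemma 9 shows that for $y\in\mathrm R(G,\mathcal P)$ the vector $x(y)$ is a nonnegative combination of incidence vectors of cells, with coefficient sum $\nu(y)$. This gives one inclusion.

Conversely, let $y$ belong to the right-hand side. For every $w\in\mathbb Z^V$, Lemma 10 yields $\beta-\langle w,y\rangle=\theta\nu(y)-\langle\omega,x(y)\rangle\ge0$. Hence, $y\in\mathrm R(G,\mathcal P)$. □

**Example 12.** Let $G$ consist of the two triangles $\{s,s',v\}$ and $\{t,t',v\}$, and let $\mathcal P$ consist of $\{s,s'\}$, $\{s,v,t\}$, and $\{s',v,t'\}$. The conflict graph is the path $t,s,s',t'$ together with the isolated node $v$. It is perfect, and the only nontrivial tree inequalities are the three path inequalities.

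However, the branch $B=\{s,s'\}$ closes the odd hole $B,t,s,s',t'$ in $H^+$. By Theorem 11, the corresponding odd hole inequality yields
$$y_s+y_{s'}+y_t+y_{t'}+(1-y_v)\le2(2-y_v),$$
that is, $y(V)\le3$. The point with $y_s=y_{s'}=y_v=\frac12$ and $y_t=y_{t'}=1$ satisfies (3) and violates this inequality.

## 5. Complete linear descriptions

We now prove Theorem 5.

### 5.1. Perfection implies total dual integrality

*Proof of (c) ⇒ (b).* Let $w\in\mathbb Z^V$, and take $\beta$, $\omega$, and $\theta$ from Lemma 10. By Theorem 2, $\omega$ can be covered by at most $\theta$ cliques of $H^+$. After adding arbitrary cliques and applying Lemma 8, we obtain cliques $K_1,\dots,K_\theta$ of $H$ with
$$\sigma:=\sum_{j=1}^\theta\chi^{Q_{K_j}}-\omega\ \ge\ 0.$$
By linearity of $L$ and (6),
$$\beta-\langle w,y\rangle=\sum_{j=1}^\theta\ell_{K_j}(y)+\sum_{v\in V}\sigma(v)\,y_v+\sum_{v\in V}\sigma(\mathcal B_v)(1-y_v). \tag{7}$$
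Thus, the inequality $\langle w,y\rangle\le\beta$ is a nonnegative integral combination of the inequalities in (3). The value $\beta$ is attained by a solution of (3), so this dual solution is optimal. □

*Proof of (b) ⇒ (a).* A TDI system with integral right-hand side defines an integral polyhedron [9]. System (3) is valid for $\mathrm R(G,\mathcal P)$ and contains the path inequalities of all members of $\mathcal P$. Hence, its integral solutions are exactly the incidence vectors of feasible sets. □

### 5.2. Completeness implies perfection

The converse does not follow from Theorem 11. The points $x(y)/\nu(y)$ fill only a low-dimensional section of $\operatorname{STAB}(H^+)$, and a priori this section could avoid all facets that are not given by cliques or nonnegativity. We therefore turn dual solutions for (3) into clique covers of $H^+$.

*Proof of (a) ⇒ (c).* Let $\omega\in\mathbb Z_{\ge0}^{V\cup\mathcal B}$, and let $\theta$ be the maximum weight of a stable set of $H^+$. We will show that, after multiplying $\omega$ and $\theta$ by a positive integer, $\omega$ can be covered by $\theta$ cliques. Then $\langle\omega,x\rangle\le\theta$ is implied by clique and nonnegativity inequalities. As $\omega$ is arbitrary, $H^+$ is perfect by Theorem 2.

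Increase the weights of the branches one after another, as far as possible without creating a stable set of weight larger than $\theta$. It suffices to cover the new vector, which we again call $\omega$. Every branch now belongs to a stable set of weight $\theta$. This implies
$$\sum_{i=1}^s\omega(B_i)\le\omega(A)\quad\text{if }U(B_1),\dots,U(B_s)\text{ are pairwise disjoint subsets of }U(A) \tag{8}$$
for branches $A,B_1,\dots,B_s$, because replacing $A$ by $B_1,\dots,B_s$ keeps a stable set stable.

For a multiset $\mathcal K$ of cliques of $H$, write $\psi_{\mathcal K}:=\sum_{K\in\mathcal K}\chi^{Q_K}$. Call a pair $(\mathcal K,e)$ with $e\in\mathbb Z_{\ge0}^V$ a *cover with excess $e$* if
$$|\mathcal K|=\theta+e(V)\qquad\text{and}\qquad\psi_{\mathcal K}\ \ge\ \omega+\sum_{v\in V}e_v\,\chi^{Q_v}. \tag{9}$$
Our goal is a cover with excess zero.

**Claim 13.** *After multiplying $\omega$ and $\theta$ by a positive integer, a cover with some excess exists.*

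*Proof.* Every branch lies in a cell, by Lemma 9 with $S=\emptyset$. By increasing the weights of branches further, we thus obtain an integral vector $\omega'\ge\omega$ such that $\omega'(I)\le\theta$ for all cells $I$, and every branch lies in a cell of $\omega'$-weight $\theta$.

By Lemma 9, $L(\omega',\theta)\ge0$ on $\mathrm R(G,\mathcal P)$. By (a) and Farkas' lemma, $L(\omega',\theta)$ is a nonnegative rational combination of the functions $\ell_K$, $y_v$, and $1-y_v$. No constant term is needed, since $1=y_v+(1-y_v)$. Scale $\omega$, $\omega'$, and $\theta$ so that all multipliers become integral; this preserves (8). By (6), there are then a multiset $\mathcal K$ and a vector $\sigma\in\mathbb Z_{\ge0}^{V\cup\mathcal B}$ with
$$L(\omega'+\sigma,\theta)=L(\psi_{\mathcal K},|\mathcal K|).$$
Adding singletons $\{v\}$ to $\mathcal K$ preserves this identity. Hence, we may assume that $e_v:=\psi_{\mathcal K}(v)-\omega'(v)-\sigma(v)$ is nonnegative for all $v\in V$. Define
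$$\pi:=\omega'+\sigma+\sum_{v\in V}e_v\,\chi^{Q_v}-\psi_{\mathcal K}.$$
Then $\pi$ vanishes on $V$, and $L(\pi,\theta+e(V)-|\mathcal K|)$ is the zero function. Comparing coefficients in (5) yields
$$|\mathcal K|=\theta+e(V)\qquad\text{and}\qquad\pi(\mathcal B_v)=0\quad\text{for all }v\in V. \tag{10}$$
A cell meets each $Q_v$ exactly once and each $Q_K$ at most once. Consequently, every cell $I$ with $\omega'(I)=\theta$ satisfies
$$\pi(I)\ \ge\ \theta+e(V)-|\mathcal K|=0.$$

We show $\pi(B)\ge0$ for all branches $B$ by induction on $|B|$. Choose a cell $I\ni B$ with $\omega'(I)=\theta$. Let $B'\in I$ be another branch, say at $v'$. Then $U(B')\subseteq B$. All branches at $v'$ other than $B'$ lie in $U(B')\setminus\{v'\}$, so they are proper subsets of $B$. By induction and (10), $\pi(B')\le0$. Therefore, $\pi(B)\ge\pi(I)\ge0$.

Now (10) gives $\pi=0$. Since $\omega'+\sigma\ge\omega$, we obtain (9). □

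**Claim 14.** *If $(\mathcal K,e)$ is a cover with $e(V)$ minimum, then $e=0$.*

*Proof.* Suppose that $e_v>0$. By (9), $v$ belongs to some $K_0\in\mathcal K$. Among all covers with the same excess $e$ and all their members containing $v$, choose $\mathcal K$ and $K_0$ with $|K_0|$ minimum. If $K_0=\{v\}$, we can remove $K_0$ and decrease $e_v$ by one, a contradiction. Hence, $K_0$ meets some branch $A\in\mathcal B_v$.

For a branch $B$, condition (9) says that at least $\omega(B)+e(U(B))$ members of $\mathcal K$ are contained in $U(B)$. Call $B$ *critical* if equality holds and $v\in B$. We first find a member $K_1\subseteq U(A)$ that is not contained in $U(B)$ for any critical branch $B$.

Let $U(B_1),\dots,U(B_s)$ be the inclusion-wise maximal sets $U(B)\subseteq U(A)$ with $B$ critical. All $B_i$ contain $v$, so these sets avoid $v$ and are pairwise disjoint by Lemma 7(2). By (8), the number of members of $\mathcal K$ contained in one of them is
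$$\sum_{i=1}^s\big(\omega(B_i)+e(U(B_i))\big)\ \le\ \omega(A)+e(U(A))-e_v.$$
This is smaller than the number of members contained in $U(A)$. Thus, some member $K_1\subseteq U(A)$ lies in none of the sets $U(B_i)$. If $K_1\subseteq U(B)$ for a critical branch $B$, then $U(B)\subseteq U(A)$ by Lemma 7(1). So $U(B)$ would lie in some $U(B_i)$, which is impossible. Hence, $K_1$ is as required.

Replace $K_0$ and $K_1$ by
$$K_0':=K_0\setminus A\qquad\text{and}\qquad K_1':=K_1\cup(K_0\cap A).$$
Every node of $K_0\cap A$ is adjacent to $v$ in $H$. By Observation 3(2), it is adjacent to all of $K_1$. Thus, $K_0'$ and $K_1'$ are cliques of $H$. Since $K_1\cap A=\emptyset$, each node of $V$ is covered as often as before.

It remains to check (9) for a branch $B$. If $v\notin B$, then $B$ lies in one branch at $v$. This leaves three cases.

- If $B\subseteq A$, then $K_1$ and $K_0'$ miss $B$, and $K_1'\cap B=K_0\cap B$. The number of members missing $B$ is unchanged.
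- If $v\notin B$ and $B\cap A=\emptyset$, then $K_0'\cap B=K_0\cap B$ and $K_1'\cap B=K_1\cap B$. Again, the number is unchanged.
- If $v\in B$, then $K_0$ and $K_0'$ both meet $B$. The number of members missing $B$ decreases by at most one, and only if $K_1\subseteq U(B)$. In that case, $B$ is not critical.

We obtain a cover with excess $e$ in which $v\in K_0'$ and $|K_0'|<|K_0|$, a contradiction. □

By the two claims, $\omega$ is covered by $\theta$ cliques of $H^+$. This completes the proof of Theorem 5. □

## 6. Consequences for multicuts and star colorings

### 6.1. A min-max theorem and algorithms

**Corollary 15.** *Let $G$ and $\mathcal P$ be as in Theorem 5. Then $H^+$ is perfect if and only if, for every $c\in\mathbb Z_{\ge0}^V$, the minimum cost $c(Z)$ of a multicut $Z$ equals*
$$\max\Big\{\sum_{K\in\mathcal K}(|K|-1)\ :\ \mathcal K\text{ is a multiset of cliques of }H,\ \sum_{K\in\mathcal K}a_K\le c\Big\}.$$

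*Proof.* Let $\tau$ be the minimum cost. By validity of (2), the maximum is at most $\tau$. If equality holds for all $c$, then system (3) and $\mathrm R(G,\mathcal P)$ have the same optimum for all nonnegative integral objectives. Both polytopes are down-monotone in $[0,1]^V$, so they coincide, and $H^+$ is perfect by Theorem 5.

Now let $H^+$ be perfect. Apply (7) with $w=c$ and $\beta=c(V)-\tau$. Comparing coefficients gives a multiset $\mathcal K$ with
$$\sum_{K\in\mathcal K}a_K(v)\le c_v+\sigma(v)\quad(v\in V),\qquad\sum_{K\in\mathcal K}(|K|-1)=\tau+\sigma(V).$$
Suppose that the capacity $c_v$ is exceeded, and choose $K\in\mathcal K$ with $a_K(v)\ge1$. Then $K$ meets some $A\in\mathcal B_v$ and is not contained in $A$. Split $K$ into $K\cap A$ and $K\setminus A$. The objective and the load at $v$ both decrease by one. The load at a node $u\ne v$ does not increase, since only the branch at $u$ containing $v$ can meet both parts. After at most $\sigma(V)$ such steps, all capacities are respected and the objective is at least $\tau$. □

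**Corollary 16.** *Given $G$ and $\mathcal P$ as in Theorem 5, one can decide in polynomial time whether (3) describes $\mathrm R(G,\mathcal P)$. If it does, a multicut of minimum weight can be found in polynomial time for arbitrary rational weights.*

*Proof.* The graph $H^+$ can be constructed in polynomial time, so the first statement follows from Theorem 5 and [4]. By Lemma 8 and (6), a point $y\in[0,1]^V$ violates a tree inequality if and only if some clique of $H^+$ has $x(y)$-weight larger than $\nu(y)$. For perfect $H^+$, such a clique can be found in polynomial time. The equivalence of separation and optimization [15] completes the proof. □

### 6.2. Instances for which the conflict graph decides

Perfection of $H$ is always necessary for a complete description, but by Example 12 it is not sufficient. The following condition closes the gap. Let $N_H(u)$ denote the neighborhood of $u$ in $H$. We call $\mathcal P$ *nested* if, for every branch $B$, the sets $N_H(u)\setminus B$, $u\in B$, are totally ordered by inclusion.

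**Proposition 17.** *If $\mathcal P$ is nested, then $H^+$ is perfect if and only if $H$ is perfect.*

*Proof.* Let $H$ be perfect, and suppose that $D$ is an odd hole or odd antihole of $H^+$. Then $D$ contains a branch $B$. In a hole or antihole with at least five nodes, no closed neighborhood contains another one. Hence, there is no other branch $B'$ in $D$ for which $U(B')$ and $U(B)$ are comparable. By Lemma 7(2), every branch in $D$ that is adjacent to $B$ is therefore disjoint from $B$.

In $D$, the node $B$ has neighbors $q,q'$ and non-neighbors $p,p'$ such that $\{p,q\}$ and $\{p',q'\}$ are edges, while $\{p,q'\}$ and $\{p',q\}$ are not. To see this, take the two nodes on each side of $B$ along the cycle that defines $D$.

We have $U(p),U(p')\subseteq B$. If $q$ were a branch, then $B\subseteq U(q)$, and $q$ would be adjacent to $p'$. The same argument applies to $q'$, so $q,q'\in V\setminus B$. The edges $\{p,q\}$ and $\{p',q'\}$ then do not come from intersecting sets $U(\cdot)$, so they belong to $H$. Thus, $p,p'\in B$, and their neighborhoods outside $B$ are incomparable, a contradiction.

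The converse holds because $H$ is an induced subgraph of $H^+$. □

### 6.3. Star colorings of trees

Star colorings are used to compute sparse Hessians. Given a proper coloring of the adjacency graph, the entry belonging to an edge can be read off directly if and only if this edge is not the middle edge of a bicolored 4-path. If only the diagonal and the entries in an edge set $M$ are required, it thus suffices to impose the star condition on $M$; see [14] for such partial computations.

For a tree $T=(V,E)$ and $M\subseteq E$, let $\mathcal P_M$ be the family of 4-paths whose middle edge is in $M$. Every path in a properly 2-colored forest is bicolored. Therefore, the feasible sets for $\mathcal P_M$ are exactly the node sets that admit a 2-coloring satisfying the star condition on $M$. An *inner edge* of a path is an edge other than the first and the last one.

**Corollary 18.** *Let $T$ be a tree and $M\subseteq E(T)$. A complete and totally dual integral description of $\mathrm R(T,\mathcal P_M)$ is given by the bounds $0\le y\le1$ and the inequalities (4), taken over all subtrees $W$ with a leaf set $K$, $|K|\geq2$, such that the path between any two leaves has an inner edge in $M$.*

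*Proof.* Two nodes are adjacent in $H$ if and only if the path between them has an inner edge in $M$. By Theorem 5, Remark 6, and Proposition 17, it suffices to show that $H$ is perfect and $\mathcal P_M$ is nested.

For a component $C$ of $T-M$, let $\overline C$ consist of $C$ and its neighbors in $T$. Two distinct nodes are nonadjacent in $H$ if and only if they lie in a common set $\overline C$. For each node $u$, the components $C$ with $u\in\overline C$ form a star in the tree obtained from $T$ by contracting $E\setminus M$. The complement of $H$ is thus an intersection graph of subtrees of a tree. It is chordal [13], and hence $H$ is perfect.

Let $B\in\mathcal B_v$, and let $u$ be the neighbor of $v$ in $B$. If $s\in B$ is adjacent to $v$ in $H$, then $N_H(s)\setminus B=V\setminus B$ by Observation 3(2). For any other $s\in B\setminus\{u\}$, the set $N_H(s)\setminus B$ consists of the nodes $t\notin B\cup\{v\}$ for which $P(u,t)$ has an edge in $M$ other than its last one. This set does not depend on $s$, and it contains $N_H(u)\setminus B$. Hence, $\mathcal P_M$ is nested. □

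For $M=E$, Corollary 18 describes the polytope $\mathrm R(T)$ of [16] by the subtrees whose leaves have pairwise distance at least three. The subtree formed by three paths with one, two, and two edges starting at a common node gives inequality (1). If $T$ is a path graph, only path inequalities occur. Each of them is a sum of a 4-path inequality and upper bounds, and we recover [16, Theorem 20].

## 7. Conclusions

For forbidden induced paths in block graphs, we have characterized when tree inequalities give a complete linear description: this happens exactly if the branch extension of the conflict graph is perfect. Completeness then implies total dual integrality, and it can be tested in polynomial time. If the branch extension is imperfect, Theorem 11 still obtains all facets from its stable set polytope.

Our arguments depend on the tree structure of the branches, and they do not apply to graphs with a block that is not a clique. For star colorings, they cover the projected model with two colors on trees, but not the case of three or more colors.

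Three questions appear natural. The first is whether the ellipsoid method in Corollary 16 can be avoided for nested families whose conflict graph can be handled combinatorially. The second is to translate the odd holes and odd antiholes of $H^+$ into an explicit list of minimal instances. The third is whether an auxiliary graph with the same properties exists for multicuts in chordal graphs.
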